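# A short proof of Fuk–Nagaev inequalities for suprema of unbounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the supremum of an empirical process built on independent and identically distributed data and indexed by a countable class of centered functions with a square integrable envelope. We give a short, self-contained proof of two Fuk–Nagaev inequalities for the upper deviations of $Z$ from its mean. One strengthens Marchina's quantile inequality, which assumes that the envelope has a weak moment of order $\ell>2$. The other corrects the tail inequality in the 2017 version of his paper, which we show to be false as printed. The proof uses one martingale, one truncation and a count of pairs.

## 1 Introduction

Throughout, $X_1,\dots,X_n$ are independent with common law $P$, and $\mathscr F$ is a nonempty countable class of measurable real functions such that

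$$P(f)=0\quad\text{and}\quad |f|\le\Phi\quad\text{for all } f\in\mathscr F,\qquad\text{where } P(\Phi^2)<\infty. \tag{1.1}$$

We study the upper deviations from its mean of

$$Z:=\sup_{f\in\mathscr F}\sum_{k=1}^n f(X_k),$$

in terms of the wimpy variance $\sigma^2:=\sup_{f\in\mathscr F}P(f^2)$. If $\sigma=0$ then $Z=0$ almost surely, so we assume $\sigma>0$.

When $\Phi=1$, Rio [16] and Bousquet [5] obtained Bennett type inequalities with variance factor $n\sigma^2+2\mathbb E[Z]$. For unbounded classes, the moment inequalities of Boucheron, Bousquet, Lugosi and Massart [4] involve a variance parameter larger than $\sigma^2$. The bounds of Einmahl and Li [7], Adamczak [1], and Lederer and van de Geer [11] use $\sigma^2$, but measure deviations from $(1+\eta)\mathbb E[Z]$. Marchina [12] kept both $\sigma^2$ and the exact centering, at the cost of a corrective variance term $V_n$. With the notation of Section 2, his result under a weak moment condition is the following.

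**Theorem 1.1** ([12], Theorem 3.3). *Assume (1.1), and that $\Lambda_\ell^+(\Phi(X_1))<\infty$ for some $\ell>2$. Set $\mu_\ell:=2+\max(4/3,\ell/3)$. For every $u\in(0,1)$,*

$$Q_{Z-\mathbb E[Z]}(u)\le\tilde Q_{Z-\mathbb E[Z]}(u)\le\sqrt{2\log(1/u)}\,\big(\sigma\sqrt n+\sqrt{V_n}\big)+3\mu_\ell\, n^{1/\ell}\Lambda_\ell^+(\Phi(X_1))\,u^{-1/\ell}.$$

*In particular, $Z-\mathbb E[Z]$ exceeds the right-hand side with probability at most $u$.*

Theorem 3.2 of [12] also asserts, under (1.1) alone, that for all $x,s>0$,

$$\mathbb P(Z-\mathbb E[Z]\ge x)\le\Big(1+\frac{x^2}{sn\sigma^2}\Big)^{-s/2}+\Big(1+\frac{x^2}{sV_n}\Big)^{-s/2}+2n\,\mathbb P\Big(\Phi(X_1)\ge\frac x{2s}\Big). \tag{1.2}$$

The proofs in [12] split $Z-\mathbb E[Z]$ into two martingales and estimate the variance of the second by a comparison inequality of Bentkus [3]. They then apply to each martingale the Fuk–Nagaev inequalities of Courbot [6] and Rio [17]. (Rio's inequality has since been extended to smooth Banach spaces [14].) The journal version [13] also uses martingales and comparison inequalities, and treats non-centered classes and left deviations as well. All our comparisons, including the correction below, refer only to the 2017 version [12].

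We prove Theorem 1.1 with $\sqrt{n\sigma^2+V_n}$ in place of $\sigma\sqrt n+\sqrt{V_n}$, and with a constant smaller than $\mu_\ell$ in place of $3\mu_\ell$. Inequality (1.2) is false as printed: the argument given for it bounds the probability of a deviation $2x$, not $x$. We give a counterexample, and prove a bound which implies (1.2) with $\sqrt2\,x$ on the left-hand side.

The results of [3], [6] and [17] are not used. Two observations replace them.

- The Doob martingale of $Z$ need not be split. A difference of two squares shows that its predictable quadratic variation is at most $n\sigma^2+V_n$.
- One can truncate at a level low enough for Bernstein's bound to suffice. Two exceedances of this level are still rare, so the remainder costs no more than a single large observation.

Several ingredients are borrowed. The leave-one-out maximizer, the variables $\zeta_j$ and the estimate (3.6) come from [12]; we derive (3.6) by averaging. Our variance computation is an unbounded analogue of the one behind the factor $n\sigma^2+2\mathbb E[Z]$ in [5, 16]. The truncation is that of Fuk and Nagaev [10], and the Laplace transform estimate is that of Bennett [2] and Freedman [9]. The use of integrated quantiles follows Pinelis [15] and Rio [17]. Treating separately the case of two moderately large summands is a classical device, found already in Erdős [8].

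Section 2 fixes the notation, Section 3 contains the results and their proofs, and Section 4 gives the counterexample to (1.2).

## 2 Definitions and notations

We write $x_+:=\max(x,0)$. After enlarging the probability space, we may assume that it carries a variable $U$ uniform on $(0,1)$ and independent of the sample.

**Definition 2.1.** For an integrable variable $Y$ and $u\in(0,1)$, the quantile function and the Conditional Value-at-Risk are

$$Q_Y(u):=\inf\{t:\mathbb P(Y>t)\le u\},\qquad \tilde Q_Y(u):=\frac1u\int_0^uQ_Y(s)\,ds.$$

The weak norms of order $\ell$ are

$$\Lambda_\ell^+(Y):=\sup_{t>0}t\,\mathbb P(Y>t)^{1/\ell},\qquad \tilde\Lambda_\ell^+(Y):=\sup_{0<u<1}u^{1/\ell}\tilde Q_Y(u).$$

The function $Q_Y$ is nonincreasing, so $Q_Y\le\tilde Q_Y$. Moreover $Q_Y(U)$ has the law of $Y$, and $\mathbb P(Y>Q_Y(u))\le u\le\mathbb P(Y\ge Q_Y(u))$. Using $U$ to break ties, we can therefore choose an event $A$ of probability $u$ with $\{Y>Q_Y(u)\}\subset A\subset\{Y\ge Q_Y(u)\}$. For this event,

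$$\mathbb E[Y\mid A]=Q_Y(u)+u^{-1}\mathbb E[(Y-Q_Y(u))_+]=\tilde Q_Y(u). \tag{2.1}$$

**Notation 2.2.** For $1\le j\le n$, let

$$E_j:=\frac1j\,\mathbb E\sup_{f\in\mathscr F}\sum_{i=1}^jf(X_i)\in[0,P(\Phi)].$$

Write $Q:=Q_{2\Phi(X_1)}$ and set $\zeta_j:=Q(U)\mathbf 1_{U<q_j}$, where $q_j\in[0,1)$ is determined by $\mathbb E[\zeta_j]=E_j$. Then $\mathbb P(\zeta_j>t)=\min\{q_j,\mathbb P(2\Phi(X_1)>t)\}$ for $t\ge0$, so $\zeta_j$ has the law prescribed in [12]. Finally, put

$$V_n:=\sum_{j=1}^n\mathbb E[\zeta_j^2],\qquad v:=n\sigma^2+V_n.$$

## 3 Statement of results

**Theorem 3.1.** *Assume (1.1). For all $x,s>0$,*

$$\mathbb P(Z-\mathbb E[Z]\ge x)\le\Big(1+\frac{x^2}{sv}\Big)^{-s/2}+n\,\mathbb P\Big(\Phi(X_1)>\frac xs\Big).$$

Apply this at $\sqrt2\,x$ and use $v\le2\max(n\sigma^2,V_n)$. It follows that the right-hand side of (1.2) bounds $\mathbb P(Z-\mathbb E[Z]\ge\sqrt2\,x)$.

**Theorem 3.2.** *Assume (1.1), and that $C:=n^{1/\ell}\Lambda_\ell^+(\Phi(X_1))$ is finite for some $\ell>2$. For every $u\in(0,1)$,*

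$$\tilde Q_{Z-\mathbb E[Z]}(u)\le\sqrt{2v\log(1/u)}+\nu_\ell\,C\,u^{-1/\ell},\qquad\text{where }\ \nu_\ell:=\frac\ell{\ell-1}+\frac{2\ell}{3e}.$$

Since $\sqrt v\le\sigma\sqrt n+\sqrt{V_n}$ and $\nu_\ell<2+\ell/4<\mu_\ell$, this contains Theorem 1.1. The strong and weak moment inequalities of [12] (Corollaries 3.4 and 3.7 there) also follow, with smaller constants.

**Corollary 3.3.** *Assume (1.1) and let $\ell>2$. Whenever the right-hand sides are finite,*

$$\|(Z-\mathbb E[Z])_+\|_\ell\le\ell^{1/\ell}\sqrt{(\ell+1)v}+(\ell+1)\,n^{1/\ell}\|\Phi(X_1)\|_\ell, \tag{a}$$

$$\tilde\Lambda_\ell^+(Z-\mathbb E[Z])\le\sqrt{\ell v/e}+\nu_\ell\,n^{1/\ell}\Lambda_\ell^+(\Phi(X_1)). \tag{b}$$

### 3.1 The martingale and its truncation

Let $\mathbb E_k$ denote conditional expectation given $X_1,\dots,X_k$, with $\mathbb E_0=\mathbb E$. Put $\Delta_k:=\mathbb E_k[Z]-\mathbb E_{k-1}[Z]$, so that $Z-\mathbb E[Z]=\sum_{k=1}^n\Delta_k$.

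**Lemma 3.4.** *For $1\le k\le n$, almost surely,*

$$\Delta_k\le\Phi(X_k)\qquad\text{and}\qquad\mathbb E_{k-1}[\Delta_k^2]\le\sigma^2+\mathbb E[\zeta_{n-k+1}^2].$$

*Proof.* It suffices to treat the maximum over a finite subclass, keeping the quantities $\sigma$, $E_j$, $\zeta_j$ of the whole class. Indeed, these maxima are dominated by $\sum_i\Phi(X_i)$, so they converge to $Z$ in $\mathbb L^2$ as the subclass increases to $\mathscr F$, and both inequalities pass to the limit. In this proof, $Z$ and all maxima refer to such a subclass.

Set $Z^{(i)}:=\max_f\sum_{m\ne i}f(X_m)$, and let $g$ be the first function attaining $Z^{(k)}$. Define

$$D:=Z-Z^{(k)},\qquad\xi:=g(X_k),\qquad r:=D-\xi,\qquad\psi:=2\Phi(X_k).$$

Then

$$-\Phi(X_k)\le\xi\le D\le\Phi(X_k),\qquad\text{so}\qquad 0\le r\le\psi. \tag{3.1}$$

Neither $g$ nor $Z^{(k)}$ depends on $X_k$. Integrating first with respect to $X_k$ gives

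$$\mathbb E_{k-1}[\xi]=0,\qquad\mathbb E_{k-1}[\xi^2]\le\sigma^2,\qquad\Delta_k=\mathbb E_k[D]-\mathbb E_{k-1}[D]. \tag{3.2}$$

In particular,

$$\mathbb E_{k-1}[D]=\mathbb E_{k-1}[r]\ge0, \tag{3.3}$$

and hence $\Delta_k\le\mathbb E_k[D]\le\Phi(X_k)$. This is the first assertion. Next, $D^2-\xi^2=(D+\xi)r\le\psi r$ by (3.1). So (3.2) and Jensen's inequality give

$$\mathbb E_{k-1}[\Delta_k^2]\le\mathbb E_{k-1}[D^2]\le\sigma^2+\mathbb E_{k-1}[\psi r]. \tag{3.4}$$

Let $j:=n-k+1$. For each $f$ we have $j\sum_{m=1}^nf(X_m)=\sum_{i=k}^n\sum_{m\ne i}f(X_m)+\sum_{i=k}^nf(X_i)$. Therefore

$$jZ\le\sum_{i=k}^nZ^{(i)}+\max_f\sum_{i=k}^nf(X_i). \tag{3.5}$$

As the data are independent and identically distributed, $\mathbb E_{k-1}[Z^{(i)}]$ is the same for all $i\ge k$. Applying $\mathbb E_{k-1}$ to (3.5) and using (3.3), we get

$$\mathbb E_{k-1}[r]\le E_j. \tag{3.6}$$

It remains to show that $\mathbb E_{k-1}[\psi r]\le\mathbb E[\zeta_j^2]$. If $E_j=0$, then $r=0$ and this is clear. Otherwise $q_j>0$, and we put $a:=Q(q_j)\ge0$. By (3.1),

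$$\psi r\le ar+\psi(\psi-a)_+.$$

The variable $\psi$ is independent of $X_1,\dots,X_{k-1}$ and has the law of $Q(U)$. Since $Q$ is nonincreasing, $Q(U)(Q(U)-a)_+=\zeta_j(\zeta_j-a)$. Thus, by (3.6),

$$\mathbb E_{k-1}[\psi r]\le aE_j+\mathbb E[\zeta_j(\zeta_j-a)]=\mathbb E[\zeta_j^2].\qquad\square$$

For $b,t>0$, define

$$M_b:=\sum_{k=1}^n\min(\Delta_k,b),\qquad N_t:=\#\{k:\Phi(X_k)>t\}.$$

**Lemma 3.5.** *For all $b,\lambda>0$,*

$$Z-\mathbb E[Z]\le M_b+\int_b^\infty N_t\,dt\qquad\text{and}\qquad\log\mathbb E[e^{\lambda M_b}]\le\frac v{b^2}\big(e^{\lambda b}-1-\lambda b\big).$$

*Proof.* Let $Y_k:=\min(\Delta_k,b)$. By Lemma 3.4, $\Delta_k-Y_k\le(\Phi(X_k)-b)_+=\int_b^\infty\mathbf 1_{\Phi(X_k)>t}\,dt$. Summing over $k$ proves the first inequality.

Put $c:=b^{-2}(e^{\lambda b}-1-\lambda b)$. The function $z\mapsto(e^z-1-z)/z^2$ is increasing on $\mathbb R$, so $e^{\lambda Y_k}\le1+\lambda Y_k+cY_k^2$. Since $\mathbb E_{k-1}[Y_k]\le0$ and $Y_k^2\le\Delta_k^2$, Lemma 3.4 yields

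$$\mathbb E_{k-1}[e^{\lambda Y_k}]\le\exp\big(c\,(\sigma^2+\mathbb E[\zeta_{n-k+1}^2])\big).$$

Applying this for $k=n,n-1,\dots,1$ proves the second inequality. $\square$

### 3.2 Proofs of the main results

*Proof of Theorem 3.1.* Take $b:=x/s$. On the event $\{N_b=0\}$, Lemma 3.5 gives $Z-\mathbb E[Z]\le M_b$. The complementary event has probability at most $n\,\mathbb P(\Phi(X_1)>b)$.

Let $z:=bx/v=x^2/(sv)$ and $\lambda:=b^{-1}\log(1+z)$. By Markov's inequality and Lemma 3.5,

$$\mathbb P(M_b\ge x)\le\exp\Big(-\frac v{b^2}\big((1+z)\log(1+z)-z\big)\Big)\le(1+z)^{-s/2}.$$

The last step uses $(1+z)\log(1+z)-z\ge\frac z2\log(1+z)$ and $vz/b^2=s$. $\square$

*Proof of Theorem 3.2.* Let $A$ be the event of probability $u$ given by (2.1) for $Y=Z-\mathbb E[Z]$. Set

$$L:=\log(1/u),\qquad b:=Cu^{-1/(2\ell)},\qquad y:=Cu^{-1/\ell}\ge b.$$

By Lemma 3.5,

$$\tilde Q_{Z-\mathbb E[Z]}(u)\le\mathbb E[M_b\mid A]+\int_b^\infty\mathbb E[N_t\mid A]\,dt. \tag{3.7}$$

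We bound both terms using $\mathbb E[W\mid A]\le\mathbb E[W]/u$ for $W\ge0$.

*(i) The truncated sum.* Recall that $e^z-1-z\le z^2/(2(1-z/3))$ for $0\le z<3$. For $0<\lambda<3/b$, Jensen's inequality and Lemma 3.5 give

$$\mathbb E[M_b\mid A]\le\frac1\lambda\log\frac{\mathbb E[e^{\lambda M_b}]}u\le\frac L\lambda+\frac v{2(1/\lambda-b/3)}.$$

Choose $1/\lambda=b/3+\sqrt{v/(2L)}$. Since $bL=yLe^{-L/(2\ell)}\le2\ell y/e$, we obtain

$$\mathbb E[M_b\mid A]\le\sqrt{2vL}+\frac{bL}3\le\sqrt{2vL}+\frac{2\ell}{3e}\,y. \tag{3.8}$$

*(ii) The exceedances.* The variable $N_t$ is binomial, with $\mathbb E[N_t]\le(C/t)^\ell$ and $\mathbb E[N_t(N_t-1)]\le(C/t)^{2\ell}$. Also, every integer $N$ satisfies $N\le1+N(N-1)/2$. Hence

$$\mathbb E[N_t\mid A]\le1+\tfrac12(b/t)^{2\ell}\qquad\text{and}\qquad\mathbb E[N_t\mid A]\le(y/t)^\ell.$$

Using the first bound on $[b,y]$ and the second on $[y,\infty)$,

$$\int_b^\infty\mathbb E[N_t\mid A]\,dt\le y-b+\frac b{4\ell-2}+\frac y{\ell-1}\le\frac\ell{\ell-1}\,y. \tag{3.9}$$

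Inserting (3.8) and (3.9) in (3.7) proves the theorem. $\square$

*Proof of Corollary 3.3.* Take $s=\ell+1$ in Theorem 3.1 and integrate against $\ell x^{\ell-1}dx$. Substituting $x=\sqrt{sv}\,\tan\theta$ in the first term gives

$$\mathbb E[(Z-\mathbb E[Z])_+^\ell]\le\ell\,(sv)^{\ell/2}\int_0^{\pi/2}\sin^{\ell-1}\theta\,d\theta+ns^\ell P(\Phi^\ell).$$

The integral is at most $1$, and (a) follows by subadditivity of $x\mapsto x^{1/\ell}$. For (b), multiply the inequality of Theorem 3.2 by $u^{1/\ell}$ and use $2u^{2/\ell}\log(1/u)\le\ell/e$. $\square$

## 4 A counterexample to (1.2)

**Proposition 4.1.** *There exist $P$ and a class $\mathscr F$ satisfying (1.1) with $\Phi=1$ for which (1.2) fails for some $n$, $x$ and $s$.*

*Proof.* Let $P$ be the uniform law on $[0,1)$. Let $\mathscr F$ consist of the right-continuous step functions $f:[0,1)\to\{-1,0,1\}$, with finitely many jumps, all at rational points, such that

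$$f=1\ \text{on }[\tfrac13,\tfrac23),\qquad f=-1\ \text{on }[\tfrac23,1),\qquad P(f)=0,\qquad P(f^2)\le\tfrac79.$$

This class is countable, and $0<\sigma^2\le7/9$.

For any finite subset of $[0,1/3)$, some $f\in\mathscr F$ equals $1$ on that subset. To construct it, cover the points by rational subintervals of $[0,1/3)$ of total length at most $1/18$. Put $f=1$ on these, $f=-1$ on other rational subintervals of the same total length, and $f=0$ on the rest of $[0,1/3)$. Consequently, for every $n$,

$$Z=\sum_{k=1}^nw(X_k),\qquad w:=\mathbf 1_{[0,2/3)}-\mathbf 1_{[2/3,1)}.$$

The variable $w(X_1)$ has mean $1/3$ and variance $8/9$. Thus $E_j=1/3$ for all $j$. As $\zeta_j$ takes only the values $0$ and $2$, we have $\mathbb E[\zeta_j^2]=2/3$ and $V_n=2n/3$.

Fix $t>0$, and take $x=t\sqrt n$ and $s=x/3$. The last term of (1.2) then vanishes. If (1.2) held for all $n$, the central limit theorem would give, for a standard Gaussian variable $G$,

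$$\mathbb P\big(\sqrt{8/9}\;G\ge t\big)\le e^{-t^2/(2\sigma^2)}+e^{-3t^2/4}\le2e^{-9t^2/14}.$$

The logarithm of the left-hand side is equivalent to $-9t^2/16$ as $t\to\infty$, so this fails for large $t$. $\square$
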